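# FEDERATED LEARNING WITH SELF-REGULATING CLIENTS: A RANDOM THRESHOLD IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In FedSRC, a client leaves a training round when its inference loss exceeds a threshold broadcast by the server. The bias term in its convergence theorem depends on a selection skewness that bad clients can make arbitrarily large. We determine what loss-based self-regulation can guarantee for smooth, strongly convex losses with condition number $\kappa$ and local-global objective gap $\Gamma$.

Let $\delta$ be the fraction of bad clients in a round. We prove that drawing the threshold from a truncated Pareto distribution gives bias $O(\delta\kappa\Gamma)$ for all $\delta\le 1/(2+\sqrt\kappa)$. This is optimal up to an absolute constant, even among algorithms that know every client's loss function. The bias stays finite for all $\delta<1/(1+\sqrt\kappa)$, which is the exact limit of loss-based rules. For $\kappa\ge4$, our bounds match up to constants throughout this range. We also find the exact worst-case bias of FedSRC's fixed-percentage threshold, which breaks down at $\delta=1/(2+\kappa)$.

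## 1 INTRODUCTION

**Motivation.** Most defenses against corrupted data in Federated Learning (FL) examine client updates after the clients have paid for computing and sending them. FedSRC (Anonymous) moves the decision to the start of the round. Each client reports one loss value anonymously, receives a threshold, and trains only if it passes. We ask how much robustness this single number can provide.

**Limitations of existing approaches.** Building on Cho et al. (2022), Theorem 1 of the FedSRC paper bounds the error by a vanishing term plus the bias

$$\frac{8\kappa\Gamma_g}{3}\left(\frac{p\tilde\rho_g+q\tilde\rho_b}{m\bar\rho_g}-1\right).\tag{1}$$

Here $p$ good and $q$ bad clients participate, $m=p+q$, and the $\rho$'s measure selection skewness. The quantity $\tilde\rho_b$ grows with the excess loss of admitted bad clients at the optimum. A bad client is admitted when the model is near its own minimizer, which can be arbitrarily far away. Thus (1) gives no guarantee that is uniform over the bad data. The theorem also assumes bounded gradients, which strongly convex losses on $\mathbb R^n$ cannot have.

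Explicit guarantees in related settings tolerate few bad clients. For lowest-loss SGD on scalar quadratics, Shah et al. (2020) require the probability of selecting an outlier to be below $1/(1+\kappa^{3/2})$. Under our assumptions, the robust aggregation theory of Allouah et al. (2023) certifies a bad fraction of order $1/\kappa$, although its server inspects every gradient.

**Our contribution.** We keep FedSRC's client procedure and randomize the server's threshold.

- Theorem 1 replaces (1) by an explicit bias that is independent of the bad clients' data. It needs neither skewness parameters nor bounded gradients, and it tolerates every bad fraction below $1/(1+\sqrt\kappa)$.
- Theorem 2 gives matching lower bounds.
- Theorem 3 gives the exact bias and breakdown point of the fixed-percentage threshold.

## 2 Preliminaries

### 2.1 Federated Learning

**Problem formulation.** Let $\mathcal G$ be the set of good clients, with weights $p_k$ summing to one. We seek the minimizer $w^*$ of

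$$F_g(w)=\sum_{k\in\mathcal G}p_kF_k(w).$$

Write $F_g^*=F_g(w^*)$ and $F_k^*=\inf F_k$. The *error* of $w$ is $F_g(w)-F_g^*$. The FedSRC paper states its bound for the objective of all clients, but its Eq. (2) identifies the two minimizers. With arbitrary bad data they differ, so we use $F_g$.

**Solution.** In round $r$, the server sends $w_r$ to a *cohort* of $m=p+q$ clients, of which at most $q$ are bad. We count clients before they self-regulate, assume $1\le q<p$, and put

$$\theta=q/p,\qquad \delta=q/m.$$

As in FedAvg (McMahan et al., 2017), each participant $k\in S_r$ starts at $w_{k,0}=w_r$ and takes $\tau$ SGD steps of size $\eta_r$. The server sets

$$w_{r+1}=w_r+\frac1p\sum_{k\in S_r}(w_{k,\tau}-w_r).\tag{2}$$

### 2.2 Self-Regulation With Bad Clients

**Self-regulating clients.** Client $k$ reports $\ell_k(w_r)$, where $\ell_k=F_k-F_k^0$ and $F_k^0\le F_k^*$ is a lower bound known to that client. FedSRC uses $F_k^0=0$. As in FedSRC, bad clients follow the protocol on corrupted data.

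**Challenges.** The gradient of an $L$-smooth client can have norm $\sqrt{2L\ell_k}$. A high threshold therefore gives bad clients a large influence. A low threshold removes the good clients that the current model fits worst.

## 3 Our Solution

### 3.1 FedSRC With a Random Threshold

**Client selection strategy.** We admit a high-loss client with probability proportional to $\ell_k^{-1/2}$. This caps the expected influence of a bad client while preserving some influence for high-loss good clients. The probability is the weight function of Huber (1964), applied to the root of the loss. We truncate it to control the variance.

**Setting the participation threshold.** Let $\kappa=L/\mu$, with $L,\mu$ as in Section 3.2. Define

$$s=\theta\sqrt\kappa,\qquad J=\frac{16}{1-\theta},\qquad N=2J\sqrt\kappa,\qquad 
\alpha=\begin{cases}\theta+16s^2,&s\le 1/10,\\ 5,&s>1/10.\end{cases}$$

Put $d_k=\sqrt{2\ell_k(w_r)}$. Let $I$ contain the $p$ cohort members with the smallest $d_k$, with ties broken arbitrarily. If $d_k=0$ throughout $I$, set $c=0$. Otherwise let $c>0$ solve

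$$\frac1p\sum_{k\in I}d_k\min(d_k,c)=\alpha c^2.\tag{3}$$

There is exactly one solution, because the left side divided by $c^2$ decreases continuously and strictly from $\infty$ to $0$.

> **Algorithm 1: FedSRC with a random threshold**
>
> For $r=0,\dots,R-1$:
> 1. **Server:** Send $w_r$ to the cohort.
> 2. **Clients:** Report $\ell_k(w_r)$ anonymously.
> 3. **Server:** Compute $c$ and draw an independent $Z$, uniform on $(0,1]$. Broadcast $T_r=\frac{c^2}{2}\min(1/Z,N)^2$.
> 4. **Clients:** Train and upload if $\ell_k(w_r)\le T_r$.
> 5. **Server:** Apply (2).

**Overhead.** The messages are those of FedSRC. Solving (3) takes a sort and a quadratic equation. The server needs only the multiset of losses and the sum of the updates.

### 3.2 Theoretical Analysis

**Assumption 1.** *Every $F_k$ is bounded below and has an $L$-Lipschitz gradient.*

**Assumption 2.** *Every good $F_k$ is $\mu$-strongly convex.*

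**Assumption 3.** *Stochastic gradients use fresh, independent mini-batches, are unbiased, and have variance at most $\sigma^2$.*

**Assumption 4.** *Each cohort contains a set $\mathcal G_r$ of $p$ good clients such that, given the past, $\frac1p\sum_{k\in\mathcal G_r}\ell_k$ has expectation $h:=\sum_{k\in\mathcal G}p_k\ell_k$.*

The other $q$ members may have nonconvex losses. An adversary may choose them anew in every round after seeing $w_r$ and $\mathcal G_r$.

**Definition 1** (Objective Gap). *Let $\Gamma=h(w^*)$.*

For $F_k^0=F_k^*$, this is the gap $\Gamma_g$ in (1). For raw losses, it is $F_g^*$. In all cases, the error of $w$ is $h(w)-\Gamma$.

**Definition 2** (Schedule). *Given $a,\Lambda>0$ and $0<\nu\le L$, put $\gamma_0=6\Lambda/(a\nu)$ and choose $\gamma\ge2+2\gamma_0+48L^2/\nu^2$. The $(a,\nu,\Lambda)$-schedule uses the learning rates and output*

$$\eta_r=\frac{3}{\tau\nu(r+\gamma)},\qquad 
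\hat w_R=\frac{\sum_{r<R}\beta_rw_r}{\sum_{r<R}\beta_r},\qquad 
\beta_r=(r+\gamma-1)(r+\gamma-2-\gamma_0).$$

**Theorem 1.** *Suppose Assumptions 1–4 hold and $s<1$, that is, $\delta<1/(1+\sqrt\kappa)$. Let*

$$B=\begin{cases}40\,\kappa\theta,&s\le1/10,\\[2pt] 
\dfrac{128}{1-\theta}\left(\sqrt\kappa+\dfrac{2}{1-s}\right),&s>1/10.\end{cases}$$

*Run Algorithm 1 with the schedule given by $a=1/(1+B)$, $\nu=\mu(1-\theta)(1-s)/40$ and $\Lambda=4JL$. Then, for every $w_0$ and $R\ge1$,*

$$\mathbb E F_g(\hat w_R)-F_g^*\le
\underbrace{\frac1a\left[\frac{30\Lambda(1+B)\Gamma+45\sigma^2/(p\tau)}{\nu R}+\frac{2880L^2\sigma^2}{\nu^3\tau R^2}+\frac{2\nu\gamma^3\|w_0-w^*\|^2}{R^3}\right]}_{\text{Vanishing Term}}
+\underbrace{B\Gamma}_{\text{Bias Term}}.\tag{4}$$

**Definition 3** (Loss-Based Rule). *A loss-based rule updates by $w_{r+1}=w_r+\sum_k\omega_k(w_{k,\tau}-w_r)$ and outputs a convex combination of its iterates. The coefficients may be random and may depend on the history and the problem parameters. Clients with identical histories of reported losses must receive equal coefficients.*

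This includes every way of setting a common threshold, and every reweighting by loss.

**Theorem 2.** *Fix $\mu,L,p,q$ and $\Gamma\ge0$. The following bounds hold even with $\sigma=0$, a fixed cohort, $F_k^0=F_k^*=0$, and $\mu$-strongly convex bad clients.*

*(a) Every algorithm, even one given all the loss functions, has expected error at least $\kappa\theta\Gamma/(1-\theta)$ on some instance.*

*(b) Fix $w_0$ and the learning rates. Put*

$$\hat\kappa=\frac{\kappa}{1+2L(\tau-1)\sup_r\eta_r},$$

*and suppose $\hat\kappa\ge1$. If $\hat\kappa\theta^2<1$, there is an instance on which every loss-based rule has error $\hat\kappa\theta^2\Gamma/(1-\hat\kappa\theta^2)$ at all times. If $\hat\kappa\theta^2\ge1$, this persistent error can be arbitrarily large, even for $\Gamma=0$.*

We have $\hat\kappa=\kappa$ for $\tau=1$. For any $\tau$, $\hat\kappa$ tends to $\kappa$ as the learning rates shrink. Our optimality statements for loss-based rules refer to these cases.

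**Theorem 3.** *Under Assumptions 1–4, consider FedSRC's fixed-percentage rule $S_r=I$. Let $u=\kappa\theta/(1-\theta)$.*

*(a) If $u<1$, that is, $\delta<1/(2+\kappa)$, a suitable schedule gives*

$$\mathbb EF_g(\hat w_R)-F_g^*\le \frac{4u}{(1-u)^2}\Gamma+O(R^{-1/2}).$$

*(b) Let $\tau=1$, $\sigma=0$ and $\eta_r<1/L$. If $u<1$, there are an instance and a starting point for which every convex combination of iterates has error at least $4u\Gamma/(1-u)^2$. If $u\ge1$, this error can be arbitrarily large with $\Gamma=0$.*

All proofs are in Appendix A.

**Bias term.** For $s>1/10$, we have $\sqrt\kappa\le10\kappa\theta$ and $1/(1-s)\le2+2s^2/(1-s^2)$. Hence, for $\theta\le1/2$, Theorems 1 and 2 show that the best worst-case bias of a loss-based rule is

$$\Theta\!\left(\kappa\theta\,\Gamma+\frac{\kappa\theta^2}{1-\kappa\theta^2}\,\Gamma\right),\tag{5}$$

with absolute constants. If $\kappa\ge4$, then $s<1$ already implies $\theta\le1/2$.

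**Effect of using only losses.** Every algorithm pays the first term of (5). The second term is at most the first whenever $\theta\le1/(1+\sqrt\kappa)$. Self-regulation therefore costs only a constant factor for $\delta\le1/(2+\sqrt\kappa)$, and it fails for $\delta\ge1/(1+\sqrt\kappa)$.

**Vanishing term.** If $\kappa\theta\le1$ and $s\le1/10$, the leading term of (4) is $O\big(\kappa\Gamma/R+\sigma^2/(\mu p\tau R)\big)$. Its noise part has linear speed-up in $p\tau$. It also drops the additional factor $\kappa$ in the corresponding term of the FedSRC bound.

## 4 Evaluation

**Comparison with the benchmark algorithms.** We compare proved guarantees and report no experiments.

| Method | Screening uses | Certified bad fraction | Bias |
|---|---|---|---|
| FedSRC, original analysis | losses | none stated | (1), unbounded over bad data |
| Robust gradient descent (Allouah et al., 2023) | gradients | $O(1/\kappa)$ | $O(\kappa\theta\Gamma)$ for small $\kappa\theta$ |
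| Fixed percentage (Theorem 3) | losses | $\delta<1/(2+\kappa)$, sharp | $4u\Gamma/(1-u)^2$, exact |
| Random threshold (Theorem 1) | losses | $\delta<1/(1+\sqrt\kappa)$, sharp | (5) for $\theta\le 1/2$ |

The second row uses Proposition 1 of Allouah et al. (2023). Here it gives a squared gradient-dissimilarity slope of $2\kappa-1$, so their theory requires $\delta<1/(2\kappa+1)$. Their impossibility result does not conflict with Theorem 1, because it requires only the average good loss to be $\mu$-strongly convex.

## 5 Related Work

*Loss-based selection.* Cho et al. (2022) introduced the skewness analysis that FedSRC adapts. Shen & Sanghavi (2019) study iterative loss trimming, and Shah et al. (2020) study lowest-loss SGD. The closest recent work is the quantile-based loss filter of Haddock et al. (2026), whose analysis uses a minimizer shared by the good components. We allow any $\Gamma$ and optimize over all loss-based rules.

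*Robust aggregation.* Karimireddy et al. (2021) bound a client's influence by clipping its update. Our threshold has a similar effect in expectation. Karimireddy et al. (2022), Allouah et al. (2023) and Ruan et al. (2026) prove tight bounds under gradient dissimilarity. Theorem 2(a) adapts the two-scenario argument of the first two papers. These methods also handle clients that violate the protocol.

*Other information.* Theorem 2(b) concerns only loss-based rules. For example, a geometric median of local minimizers withstands any bad minority (cf. Minsker, 2015), although it is biased even without bad clients.

## 6 Concluding Remarks

A random threshold raises the bad fraction tolerated by FedSRC from order $1/\kappa$ to the optimal $1/(1+\sqrt\kappa)$, with order-optimal bias.

**Limitations.** The server must know $q$, $\mu$ and $L$, and clients must report truthfully. The guarantee concerns an averaged model, whereas (1) concerns the last iterate. We have not optimized the constants or the higher-order terms in (4). For $\theta>1/2$, which can occur only when $\kappa<4$, our bias bounds match only up to a factor $O(1/(1-\theta))$.

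## References

Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023.

Anonymous. FedSRC: Federated learning with self-regulating clients. Manuscript.

Y. J. Cho, J. Wang, and G. Joshi. Client selection in federated learning: Convergence analysis and power-of-choice selection strategies. arXiv:2010.01243; conference version in *AISTATS*, 2022.

J. Haddock, A. Ma, and E. Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

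S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

B. Ruan, X. Wang, and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

## A Theoretical Analysis

Fix a round and write $w=w_r$. We use the notation

$$D=\sqrt\mu\,\|w-w^*\|,\qquad d_k=\sqrt{2\ell_k(w)},\qquad e_k=\sqrt{2\ell_k(w^*)},$$

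$$U_0=\frac1p\sum_{k\in S_r}\nabla F_k(w),\qquad Y=\frac1p\sum_{k\in S_r}\|\nabla F_k(w)\|.$$

Expectation given the past is $\mathbb E_r$, and $\operatorname{avg}$ denotes the average over $\mathcal G_r$.

### A.1 Preliminary Lemmas

**Lemma 1.** *Every client satisfies $\|\nabla F_k(w)\|\le\sqrt L\,d_k$ and $|d_k-e_k|\le\sqrt\kappa D$. Every good client also satisfies*

$$d_k+e_k\ge D,\qquad 2\langle\nabla F_k(w),w-w^*\rangle\ge d_k^2-e_k^2+D^2.$$

*Proof.* Smoothness gives

$$0\le\ell_k\big(w-\nabla F_k(w)/L\big)\le\ell_k(w)-\|\nabla F_k(w)\|^2/(2L),$$

which is the first bound. It follows that $\sqrt{2\ell_k+\varepsilon}$ is $\sqrt L$-Lipschitz. Letting $\varepsilon\downarrow0$ gives the second bound.

For a good client with minimizer $w_k^*$, we have $\sqrt{2\ell_k(v)}\ge\sqrt\mu\|v-w_k^*\|$ for all $v$. The triangle inequality gives the third bound. The fourth is strong convexity. □

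The next lemma uses the polynomial averaging technique of Lacoste-Julien et al. (2012).

**Lemma 2.** *Suppose that, for some $B\ge0$ and in every round,*

$$\mathbb E_r\langle U_0,w-w^*\rangle\ge a\big(h(w)-(1+B)\Gamma\big)+\nu\|w-w^*\|^2,\qquad 
\mathbb E_rY^2\le\Lambda h(w).\tag{6}$$

*Then the $(a,\nu,\Lambda)$-schedule satisfies (4).*

*Proof.* Put $t=r+\gamma$ and $\lambda=\tau\eta_r=3/(\nu t)$. Then $\lambda\le\nu/(16L^2)$, so $\lambda L\le1/2$ and $3\lambda\nu\le1$.

Condition on the past and on $S_r$, and let $M_k=\max_{i\le\tau}(\mathbb E\|w_{k,i}-w\|^2)^{1/2}$. Summing the local steps and applying Minkowski's inequality gives

$$M_k\le\lambda\|\nabla F_k(w)\|+\lambda LM_k+\lambda\sigma/\sqrt\tau.$$

Hence $M_k\le2\lambda(\|\nabla F_k(w)\|+\sigma/\sqrt\tau)$.

Write $w_{r+1}=w-\lambda(U_0+U_1+U_2)$, where

$$U_1=\frac1{p\tau}\sum_{k\in S_r}\sum_{i<\tau}\big(\nabla F_k(w_{k,i})-\nabla F_k(w)\big)$$

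and $U_2$ collects the gradient noise. Since $|S_r|\le2p$,

$$\mathbb E_r\|U_1\|^2\le8\lambda^2L^2\Big(\mathbb E_rY^2+\frac{4\sigma^2}{\tau}\Big),\qquad 
\mathbb E_rU_2=0,\qquad \mathbb E_r\|U_2\|^2\le\frac{2\sigma^2}{p\tau}.$$

Let $\Delta_r=\mathbb E\|w_r-w^*\|^2$ and $\Psi_r=\mathbb Eh(w_r)-(1+B)\Gamma$. Expand $\Delta_{r+1}$ and use (6), $\|U_0\|\le Y$, and

$$2|\langle U_1,w-w^*\rangle|\le\nu\|w-w^*\|^2+\|U_1\|^2/\nu.$$

This gives

$$\begin{aligned}
\Delta_{r+1}&\le(1-\lambda\nu)\Delta_r-2\lambda a\Psi_r+\Big(\frac\lambda\nu+3\lambda^2\Big)\mathbb E\|U_1\|^2+3\lambda^2\mathbb EY^2+\frac{6\lambda^2\sigma^2}{p\tau}\\
&\le(1-\lambda\nu)\Delta_r-2\lambda a\Psi_r+4\lambda^2\Lambda\,\mathbb Eh(w_r)+\frac{6\lambda^2\sigma^2}{p\tau}+\frac{64\lambda^3L^2\sigma^2}{\nu\tau}.
\end{aligned}$$

We have $h\ge0$ and $4\lambda^2\Lambda\le2\lambda a\gamma_0/(t-2)$. Substitute this bound and multiply by $(t-1)(t-2)/(2\lambda)$:

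$$\begin{aligned}
a\beta_r\Psi_r\le{}&\frac\nu6\big[(t-1)(t-2)(t-3)\Delta_r-t(t-1)(t-2)\Delta_{r+1}\big]\\
&+\frac t\nu\Big(6\Lambda(1+B)\Gamma+\frac{9\sigma^2}{p\tau}\Big)+\frac{288L^2\sigma^2}{\nu^3\tau}.
\end{aligned}$$

The first term telescopes to at most $\nu\gamma^3\Delta_0/6$. Since $t\ge50$ and $t-2\ge2\gamma_0$, we have $\beta_r\ge0.4t^2$. Therefore $\sum_r\beta_r\ge0.4R\bar t^{\,2}$, where $\bar t\ge R/2$ is the mean of the values of $t$. Sum over $r$, divide by $a\sum_r\beta_r$, and use the convexity of $h$ to obtain (4). □

### A.2 Proof of Theorem 1

We verify (6). Fix the cohort. Client $k$ participates with probability

$$a_k=\begin{cases}1,&d_k\le c,\\ c/d_k,&c<d_k\le Nc,\\ 0,&d_k>Nc.\end{cases}$$

Put $b=\kappa\theta$ and define

$$\phi_k=a_k(d_k^2+D^2)+(1-a_k)e_k^2,\qquad W=\operatorname{avg}\phi_k-2scD,$$

$$H=\operatorname{avg}d_k^2,\qquad V=\operatorname{avg}\,(1-a_k)e_k^2,\qquad A=\operatorname{avg}a_k.$$

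Apply the last bound of Lemma 1 to $\mathcal G_r$. For the other $q$ clients, apply the first bound together with $a_kd_k\le c$. This yields

$$2\,\mathbb E_Z\langle U_0,w-w^*\rangle\ge\operatorname{avg}a_k(d_k^2-e_k^2+D^2)-2scD=W-\operatorname{avg}e_k^2.\tag{7}$$

We will prove that every cohort satisfies

$$W\ge\frac{H}{1+B}+\frac{2\nu}{\mu}D^2.\tag{8}$$

By Assumption 4, $\mathbb E_rH=2h(w)$ and $\mathbb E_r\operatorname{avg}e_k^2=2\Gamma$. Thus (7) and (8) imply the first part of (6).

**Step 1: Consequences of the threshold equation.** Since $I$ contains the $p$ smallest losses, (3) gives

$$\alpha c^2\le\operatorname{avg}d_k\min(d_k,c)\le H,\qquad 
\frac1p\sum_{k\in I,\ d_k>c}d_k\le\alpha c,\qquad A\ge1-\theta-\alpha.\tag{9}$$

For the last bound, at most $\alpha p$ members of $I$ have $d_k>c$, and at most $q$ members of $\mathcal G_r$ lie outside $I$. All three bounds also hold when $c=0$.

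By definition,

$$H-W=\operatorname{avg}\,(1-a_k)(d_k^2-e_k^2)-AD^2+2scD.$$

Only clients with $d_k>c$ contribute to this average. On $\mathcal G_r\cap I$, use $d_k^2-e_k^2\le2\sqrt\kappa Dd_k$ and (9). On $\mathcal G_r\setminus I$, use $d_k^2-e_k^2\le2\sqrt\kappa De_k+\kappa D^2$ and Cauchy–Schwarz. We get

$$H\le W-AD^2+2\sqrt\kappa(\theta+\alpha)cD+2D\sqrt{bV}+bD^2.\tag{10}$$

Lemma 1 also gives

$$d_k>2\sqrt\kappa D\quad\Longrightarrow\quad e_k\ge d_k/2\ \text{ and }\ \phi_k\ge d_k^2/4.\tag{11}$$

If $D<Jc$, then (11) applies to every client with $d_k>Nc$.

**Step 2: Proof of (8) for $s\le1/10$.** Here $\theta\le0.1$ and $\alpha\le0.26$, so $A\ge0.64$. Put $y=\sqrt\alpha\,c$. We first claim

$$y^2\le\operatorname{avg}a_kd_k^2+V/2+D^2/J^2.$$

This is immediate if $D\ge Jc$. If $D<Jc$, we bound the summands in the first inequality of (9). For $d_k\le Nc$, the summand equals $a_kd_k^2$. For $d_k>Nc$, it equals $cd_k\le d_k^2/32\le(1-a_k)e_k^2/2$, by (11). This proves the claim.

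Since $\alpha\ge16s^2$, we have $2scD\le(y^2+D^2)/4$. Hence

$$W=\operatorname{avg}a_kd_k^2+AD^2+V-2scD\ge\tfrac34y^2+\tfrac12V+\tfrac13D^2.$$

By AM–GM and Cauchy–Schwarz, this implies

$$yD\le W,\qquad D^2\le3W,\qquad (4y+2\sqrt V)^2\le\tfrac{88}{3}W.$$

Next, $\theta\le\alpha$ and $\kappa\alpha=b+16b^2$ give $2\sqrt\kappa(\theta+\alpha)c\le(4\sqrt b+16b)y$. So (10) becomes

$$\begin{aligned}
H&\le W-0.64D^2+\sqrt b\,(4y+2\sqrt V)D+16b\,yD+bD^2\\
&\le W-0.14D^2+\tfrac b2(4y+2\sqrt V)^2+19bW\\
&\le(1+34b)W-0.14D^2.
\end{aligned}$$

Adding $2bD^2\le6bW$ gives $H+(0.14+2b)D^2\le(1+40b)W$. Therefore $W\ge H/(1+B)+D^2/20$, which implies (8).

**Step 3: Proof of (8) for $1/10<s<1$.** Now $\alpha=5$ and $B/2=J\big(4\sqrt\kappa+8/(1-s)\big)$. It suffices to show

$$H\le\frac B2W,\qquad D^2\le\frac{J}{2(1-s)}W.\tag{12}$$

Indeed, these give $W\ge H/B+(1-s)D^2/J$, which implies (8).

*Case 1: $D\ge Jc$.* If $d_k\le c$, then $\phi_k\ge D^2$. In general, $d_k+e_k\ge D$ gives $\phi_k\ge D^2-2d_kD$. Summing over $\mathcal G_r\cap I$ and using (9), we obtain

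$$W\ge(1-\theta)D^2-12cD\ge4D^2/J.$$

Thus $cD\le W/4$ and $V\le W+2cD\le3W/2$. Since $b\le\sqrt\kappa$, (10) gives

$$H\le W+12\sqrt\kappa\,cD+V+2bD^2\le\Big(\frac52+3\sqrt\kappa+\frac J2\sqrt\kappa\Big)W\le J\sqrt\kappa\,W.$$

This proves (12) in Case 1.

In the remaining cases $D<Jc$, so $c>0$. Every $k\in\mathcal G_r$ then satisfies

$$\phi_k\ge\min(1,c/d_k)(d_k^2+D^2),\qquad d_k^2\le2\sqrt\kappa\max(2,D/c)\,\phi_k,\tag{13}$$

where the minimum is $1$ if $d_k=0$. The first bound is immediate for $d_k\le Nc$. For $d_k>Nc$, its right side is at most $2d_k^2/N\le d_k^2/4$, and (11) applies. The second bound follows from the first if $d_k\le2\sqrt\kappa D$, and from (11) otherwise.

*Case 2: $D<Jc$ and $D\le2c$.* By (9) and (13), $\operatorname{avg}\phi_k\ge5c^2$. Since $2scD\le4c^2$,

$$W\ge\tfrac15\operatorname{avg}\phi_k\ge c^2.$$

Hence $D^2\le4W$, and (13) gives $H\le20\sqrt\kappa\,W$. These imply (12).

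*Case 3: $2c<D<Jc$.* Every $\phi_k$ is at least $2cD$. For $d_k\le c$, this follows from $\phi_k\ge D^2$. For $d_k>c$, it follows from (13) and AM–GM. So all terms in

$$W=\operatorname{avg}(\phi_k-2cD)+2(1-s)cD$$

are nonnegative, and $D^2\le JcD\le JW/(2(1-s))$.

If $d_k>4D$, then $\phi_k\ge cd_k>4cD$. In that case (13) gives $d_k^2\le4J\sqrt\kappa(\phi_k-2cD)$. Consequently,

$$H\le16D^2+4J\sqrt\kappa\,W\le BW/2.$$

This completes the proof of (8).

**Step 4: Second moment.** Lemma 1 gives $Y\le\sqrt L\,\big(\operatorname{avg}d_k+\theta c\min(1/Z,N)\big)$. Direct integration gives $\mathbb E\min(1/Z,N)^2=2N-1$.

In both regimes $\alpha\ge5s^2$, so (9) yields $\theta^2Nc^2\le2Js^2c^2\le2JH/5$. Therefore

$$\mathbb E_ZY^2\le2L\,(1+4J/5)H\le2JLH.$$

Taking the expectation over the cohort gives $\mathbb E_rY^2\le4JL\,h(w)$. Both parts of (6) hold, and Lemma 2 proves the theorem. □

### A.3 Proof of Theorem 2

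**Part (a).** On $\mathbb R$, give $p-q$ clients the loss $\frac\mu2w^2$. Give $q$ clients the loss $\frac L2(w-z)^2$, and $q$ clients the loss $\frac L2(w+z)^2$. Either of the last two groups may be the bad one, and the algorithm receives the same input in both scenarios. The two good objectives are

$$F_\pm(w)=\frac{(1-\theta)\mu}{2}w^2+\frac{\theta L}{2}(w\mp z)^2.$$

Choose $z$ so that their common minimum value is

$$\frac{z^2}{2}\cdot\frac{(1-\theta)\mu\,\theta L}{(1-\theta)\mu+\theta L}=\Gamma.$$

For every $w$,

$$\frac{F_+(w)+F_-(w)}2\ge\frac{\theta Lz^2}{2}=\Gamma\Big(1+\frac{\kappa\theta}{1-\theta}\Big).$$

Taking the expectation over the output proves the bound in at least one scenario.

**Part (b).** The case $\Gamma=0$ with $\hat\kappa\theta^2<1$ is trivial. Otherwise it suffices to obtain persistent error $E$ for every $E>0$ such that

$$\theta^2\le\frac{E}{\Gamma+E}\le\hat\kappa\theta^2.\tag{14}$$

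Write $w=(x,z)\in\mathbb R\times\mathbb R^2$. Translate coordinates so that $w_0=(x_0,0)$, where $x_0=\sqrt{2E/\mu}$. Choose $p$ points $z_k$ equally spaced on the circle $\frac\mu2\|z\|^2=\Gamma$. They sum to zero because $p\ge2$. The good losses are

$$F_k(x,z)=\tfrac\mu2\big(x^2+\|z-z_k\|^2\big).$$

Their average has minimizer $0$ and gap $\Gamma$. Each of them equals $\Gamma+E$ at $w_0$.

Put $G=\mu x_0/\theta$ and $\hat\lambda=(\tau-1)\sup_r\eta_r$. The condition $\hat\kappa\ge1$ implies $\mu\hat\lambda\le1$. Each bad loss is $f(x)+\frac\mu2\|z\|^2$, where $f$ is the $C^1$ function with

$$\min f=0,\qquad f'(x_0)=-G,\qquad f''(x)=\begin{cases}\mu,&x<x_0+v,\\ L,&x>x_0+v.\end{cases}$$

The value $f(x_0)$ is continuous in $v\in[\hat\lambda G,G/\mu]$. At the left endpoint it is at most

$$\hat\lambda G^2+\frac{G^2}{2L}=\frac{E}{\hat\kappa\theta^2}.$$

At the right endpoint it equals $G^2/(2\mu)=E/\theta^2$. By (14), we can choose $v$ so that $f(x_0)=\Gamma+E$.

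All clients now report the same loss at $w_0$, and their gradients there sum to zero. During its first $\tau-1$ local steps, a bad client moves by at most $\hat\lambda G\le v$. Every gradient is therefore evaluated on a quadratic piece with Hessian $\mu$ times the identity. For all clients,

$$w_{k,\tau}-w_0=-\frac{1-(1-\eta_r\mu)^\tau}{\mu}\nabla F_k(w_0).$$

These updates sum to zero and receive equal coefficients. By induction, $w_r=w_0$ for all $r$. □

**Remark.** For $\tau=1$ and $\kappa\theta^2\ge1$, the obstruction does not depend on the starting point if bad clients may change between rounds. Give all good clients the loss $\frac\mu2\|w\|^2$. In round $r$, give the bad clients the loss $\frac{\mu}{2\theta^2}\|w-(1+\theta)w_r\|^2$. At every $w_r$, all reports coincide and the gradients cancel.

### A.4 Proof of Theorem 3

**Part (a).** Fix $\varepsilon\in(0,1-u)$ and put

$$\bar u=\frac{u}{1-\varepsilon},\qquad \omega=\frac{1-\bar u}{1+\bar u},\qquad v=\sqrt{(1-\theta)(1-\varepsilon)}\,D.$$

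Then $\sqrt{\kappa\theta}\,D=\sqrt{\bar u}\,v$. Define $x,y\ge0$ by

$$x^2=\frac1p\sum_{k\in\mathcal G_r\setminus I}d_k^2,\qquad y^2=\frac1p\sum_{k\in\mathcal G_r\cap I}d_k^2.$$

Define $x_0,y_0$ in the same way with $e_k$ in place of $d_k$. Lemma 1 and Minkowski's inequality give

$$x\le x_0+\sqrt{\bar u}\,v,\qquad y+y_0\ge v.\tag{15}$$

The sets $I\setminus\mathcal G_r$ and $\mathcal G_r\setminus I$ have the same size, which is at most $q$. No loss in the first exceeds any loss in the second. Hence $\frac1p\sum_{I\setminus\mathcal G_r}d_k\le\sqrt\theta\,x$, and Lemma 1 gives

$$2\langle U_0,w-w^*\rangle\ge y^2-y_0^2+v^2-2\sqrt{\bar u}\,vx+\varepsilon(1-\theta)D^2.$$

We claim that

$$Q:=y^2-y_0^2+v^2-2\sqrt{\bar u}\,vx-\omega(x^2+y^2)+\frac{x_0^2+y_0^2}{\omega}\ge0.$$

By Cauchy–Schwarz and (15), the terms involving $y$ and $y_0$ sum to

$$2\bar u\Big(\frac{y^2}{1+\bar u}+\frac{y_0^2}{1-\bar u}\Big)\ge\bar u(y+y_0)^2\ge\bar uv^2.$$

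The remaining expression decreases in $x$. Substituting the bound on $x$ from (15), we get

$$Q\ge(1+\bar u)v^2-2\sqrt{\bar u}\,vx-\omega x^2+\frac{x_0^2}{\omega}\ge\frac{\big((1-\bar u)v-2\sqrt{\bar u}\,x_0\big)^2}{1-\bar u^2}\ge0.$$

Since $u<1$ implies $\theta<1/2$, taking expectations gives

$$\mathbb E_r\langle U_0,w-w^*\rangle\ge\omega h(w)-\frac\Gamma\omega+\frac{\varepsilon\mu}{4}\|w-w^*\|^2.$$

Also, $Y^2\le\frac Lp\sum_{k\in I}d_k^2\le L\operatorname{avg}d_k^2$. Thus (6) holds with

$$a=\omega,\qquad \nu=\frac{\varepsilon\mu}{4},\qquad \Lambda=2L,\qquad B=\omega^{-2}-1=\frac{4\bar u}{(1-\bar u)^2}.$$

Apply Lemma 2 with the smallest admissible $\gamma$, which is $O(\varepsilon^{-2})$. With the problem parameters fixed, the expected error is at most

$$\frac{4u\Gamma}{(1-u)^2}+O\Big(\varepsilon+\frac1{\varepsilon R}+\frac1{\varepsilon^3R^2}+\frac1{\varepsilon^5R^3}\Big).$$

For large $R$, take $\varepsilon=R^{-1/2}$.

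**Part (b).** Fix $z>0$. Use the following fixed cohort on $\mathbb R$, starting from any $w_0<0$.

| Clients | Loss if $u<1$ | Loss if $u\ge1$ |
|---|---|---|
| $p-q$ good | $\frac\mu2(w-uz)^2$ | $\frac\mu2(w-z)^2$ |
| $q$ good | $\frac L2(w-z)^2$ | $\frac L2(w-z)^2$ |
| $q$ bad | $\frac L2(w+z)^2$ | $\frac L2(w+z/u)^2$ |

For $w<0$, the second group has the largest losses and is dropped. It can tie only with identical functions, which does not affect the update. Because $qL=u(p-q)\mu$, the update in both cases is

$$w_{r+1}=\big(1-\eta_r((1-\theta)\mu+\theta L)\big)w_r.$$

All iterates therefore remain negative. Since $w^*>0$, every convex combination of them has error at least $F_g(0)-F_g^*$.

For $u<1$,

$$F_g(0)=\frac{(1-\theta)\mu z^2}{2}\,u(1+u),\qquad 
\Gamma=F_g^*=\frac{(1-\theta)\mu z^2}{2}\cdot\frac{u(1-u)^2}{1+u}.$$

Their difference is $4u\Gamma/(1-u)^2$, and the choice of $z$ gives any $\Gamma>0$. For $u\ge1$, we have $\Gamma=0$ and $F_g(0)\ge\mu z^2/2$, which is unbounded in $z$. □
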